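# A Pokémon Theorem for Learners: $n$ Samples Catch at Most $n+1$ Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

Fair features are meant to be learned once and used for many tasks. We prove that every additional task must be paid for in data. Suppose a learner sees $n$ samples per group and must equalize error rates on $T$ tasks, for every distribution, on average over its sample. If $T>n+1$, its features carry no predictive signal for any task, even when useful fair features exist. Beyond this threshold, the signal stays exponentially small in $T$ until $n$ is of order $T/\chi^2$, where $\chi^2$ is the divergence between the groups. We then find the cost of reaching the fairness frontier. For nondegenerate tasks whose outcomes are known functions of the data, with base-rate gaps at least $\Delta$ and tolerance $\rho\lesssim\Delta$, it is $\Theta(\rho^{-2}\log(1+T\rho^2/\Delta^2))$ samples. This stays finite as the tolerance vanishes: exact fairness costs $\Theta(T/\Delta^2)$.

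## 1 Introduction

Features satisfy *separation* if, within each outcome class, they are distributed identically in two groups. Every classifier built on them then has equal error rates. Smola and Smola (2026) showed that separated features lie on the Pareto frontier between fairness and predictive signal. Their construction concerns one task and a known distribution. They leave open which features serve a family of tasks best.

When the distribution is known, their decomposition of the difference between the groups identifies the best separated features for a family. These can keep constant signal on arbitrarily many tasks. A practitioner, however, has only a sample. *Can the frontier for a family of tasks be learned?*

The same decomposition limits learning. Separation makes the product of a task's signal and its base-rate gap equal for all tasks. A learner's signal is a polynomial in the distribution, so it must be divisible by the gap of every other task. A small sample cannot supply a polynomial of such high degree. *How many samples are needed, and how many does a tolerance save?*

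Our contributions are as follows.

1. **Pokémon Theorem for Learners.** For any $T>n+1$ distinct tasks, an exactly fair learner has zero signal on every distribution. For larger $n$, we bound its signal on every distribution (Section 3).
2. **Approximate Fairness.** With tolerance $\rho$, useful features require $\Omega(\rho^{-2}\log(1+T\rho^2/\Delta^2))$ samples (Section 4).
3. **Attaining the Bounds.** When outcomes are known functions of the data, we match this bound up to constants, including at $\rho=0$. We also attain exact fairness for noisy outcomes (Section 5).

## 2 Background

### 2.1 Tasks and Rules

An individual belongs to a group $g\in\{a,b\}$ and has a record $(X,Y)$ in a fixed set $\mathcal W$. Here $X$ is the input, and $Y\in\{0,1\}^T$ lists the outcomes of $T\ge2$ tasks. The tasks are *distinct* if, as functions on $\mathcal W$, none is constant and no two are equal or complementary. Outcomes are *observed* if $Y$ is a known function of $X$.

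An *instance* is a pair $(P_a,P_b)$ of distributions on $\mathcal W$ with base rates $p_{g,i}:=\mathbb E_gY_i\in(0,1)$. Its gaps are $\Delta_i:=p_{a,i}-p_{b,i}$.

A *rule* is a pair $c=(c_a,c_b)$ of functions of $X$ with values in $[-1,1]$. Write
$$m_g:=\mathbb E_gc_g,\qquad \delta:=m_a-m_b,\qquad \mu_{y,g,i}:=\mathbb E_g[c_g\mid Y_i=y].$$
Its *signal* on task $i$ is $\omega_{g,i}:=\mu_{1,g,i}-\mu_{0,g,i}\in[-2,2]$. Its *violation* is $\rho(c):=\max_{y,i}|\mu_{y,a,i}-\mu_{y,b,i}|$, and it is *separated* if $\rho(c)=0$. By total expectation, $\delta-\Delta_i\omega_{g,i}$ is a convex combination of the two differences $\mu_{y,a,i}-\mu_{y,b,i}$. This is the decomposition of Smola and Smola, and it gives
$$|\delta-\Delta_i\,\omega_{g,i}|\le\rho(c).\tag{1}$$

Rules also cover features $Z$ measured by maximum mean discrepancy, as in their paper. Scale the kernel so that the range of its feature map has diameter 2. A unit test function of $Z$, shifted by a constant, gives a rule with no larger violation, and the witness function preserves the signal on any chosen task and instance. Our lower bounds therefore hold for arbitrary randomized features. Conversely, a rule defines a one-bit feature $Z\in\{-1,1\}$ with mean $c_g(X)$.

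### 2.2 The Frontier for a Known Distribution

**Lemma 2.1.** *Suppose every $\Delta_i\ne0$. A rule is separated if and only if, for all $g$ and $i$,*
$$\mathbb E_g[c_gY_i]=\tau_{g,i}(p;m):=m_g\,p_{g,i}+(m_a-m_b)\frac{p_{g,i}(1-p_{g,i})}{\Delta_i}.\tag{2}$$

*Proof.* Since $\omega_{g,i}=\operatorname{Cov}_g(c_g,Y_i)/\operatorname{Var}_g(Y_i)$, equation (2) says that $\omega_{g,i}=\delta/\Delta_i$. Separation implies this by (1). Conversely, it gives $\mu_{y,g,i}=m_g+(y-p_{g,i})\delta/\Delta_i$, which is the same for both groups. ∎

Let $\delta^*$ be the largest $\delta$ of a separated rule, which is attained by weak compactness. A maximizer has signal of size
$$\omega_i^*:=\delta^*/|\Delta_i|,$$
and so is best for all tasks at once. This is our benchmark. It is the counterpart for a family of tasks of Smola and Smola's $\|\omega\|_{\mathrm{sep}}$.

### 2.3 Learners

A *learner* receives $n$ independent records from each group and returns a rule $\hat c$. We evaluate the *mixture* $\bar c:=\mathbb E\hat c$, averaged over the sample and the learner's coins. This is the population version of the seed mixture that Smola and Smola plot. A learner is *$\rho$-fair* if $\rho(\bar c)\le\rho$ on every instance, and *exactly fair* if it is $0$-fair. Its signal is that of $\bar c$.

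By convexity, $\rho(\bar c)\le\mathbb E\rho(\hat c)$. Our lower bounds thus also apply when the fitted rule itself must have small expected violation.

### 2.4 Related Work

Hardt et al. (2016) equalize error rates for one task and a known distribution. Woodworth et al. (2017) and Agarwal et al. (2018) learn rules with violations of order $n^{-1/2}$, so their sample bounds diverge as $\rho\to0$. Chzhen and Schreuder (2022) obtain demographic parity on average over the sample. We use the same averaging for separation on many tasks.

The closest impossibility is due to Lechner et al. (2021). They show that features cannot be both separated and perfectly predictive for two different tasks with unequal base rates, and that fixed features generally cannot be fair for all distributions. We allow the features to depend on a sample from the distribution at hand, and we exclude all signal rather than only perfect prediction.

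Several of our tools are classical. Expectations of statistics are polynomials in the distribution (Halmos, 1946), and Polyanskiy et al. (2017) use complex analysis for sample lower bounds. Section 4 uses the change of measure of Chapman and Robbins (1951). Section 5 adds the new individual to the sample, as in conformal prediction (Vovk et al., 2005; Gibbs et al., 2025). It also removes bias with complex noise, as Stefanski (1989) does for a normal mean.

## 3 The Pokémon Theorem for Learners

### 3.1 Qualitative Theorem

One observed task needs no data, since releasing its outcome is separated. Each further task needs at least one sample.

**Theorem 3.1 (Pokémon theorem for learners).** *If the tasks are distinct and $T>n+1$, every exactly fair learner has zero signal on every task and every instance.*

*Proof.* Fix an instance. Choose records $w_1,\dots,w_L$, one for each value that $Y$ takes on $\mathcal W$, and let $[w_l]$ be the point mass at $w_l$. Keep $P_a$ fixed and replace $P_b$ by
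$$Q_t:=P_a+t_0(P_b-P_a)+\sum_{l=1}^Lt_l\,([w_l]-P_a).$$
This gives an instance whenever $t$ lies in the open simplex. Its gaps are the linear forms
$$D_i(t)=t_0\Delta_i+\sum_lt_l\,(p_{a,i}-Y_i(w_l)).$$
They are nonzero because no task is constant. No two are proportional, since affinely related nonconstant binary functions are equal or complementary.

Average $\omega_{a,i}(\hat c)$ over the sample from group $a$ and the learner's coins. The result is a function $h_i:\mathcal W^n\to[-2,2]$ of the sample from group $b$, and it does not depend on $t$. The learner's signal is therefore
$$\Omega_i(t)=\int h_i\,dQ_t^{\otimes n},$$
a polynomial of degree at most $n$. By (1), $D_i\Omega_i=D_j\Omega_j$ on an open set, and hence identically. Unique factorization gives
$$\prod_{j\ne i}D_j\quad\text{divides}\quad\Omega_i.\tag{3}$$
The product has degree $T-1>n$, so $\Omega_i=0$. Evaluate at $t=(1,0,\dots,0)$. By separation, the signal is the same in both groups. ∎

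**Implications.** No family of distinct tasks avoids this bound, even if outcomes are observed and the learner uses the group. The count is sharp up to a factor of about two: with observed outcomes, $2T+2$ samples can give nonzero signal (Appendix C.4).

### 3.2 Quantitative Theorem

*How much signal becomes available once $n$ exceeds $T$?*

**Theorem 3.2 (Signal of an exactly fair learner).** *Let the tasks be distinct, and let $\chi^2:=\mathbb E_a(dP_b/dP_a-1)^2$ exist and be finite. On every task, an exactly fair learner has*
$$|\omega_{g,i}|\le2\left(\frac{e\,n\,\chi^2}{T-1}\right)^{(T-1)/2}.$$

*Proof.* Let $F(z):=\Omega_i(z,0,\dots,0)$ for complex $z$. By (3), $z^{T-1}$ divides $F$. The function $u:=dP_b/dP_a-1$ has mean zero under $P_a$, so
$$|F(z)|\le2\,(\mathbb E_a|1+zu|)^n\le2\,(1+|z|^2\chi^2)^{n/2}.$$
For $R\ge1$, the maximum principle applied to $F(z)/z^{T-1}$ gives
$$|F(1)|\le2R^{-(T-1)}e^{nR^2\chi^2/2}.$$
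Take $R^2=(T-1)/(n\chi^2)$, or let $R\to\infty$ if $n\chi^2=0$. If this choice has $R<1$, the claimed bound exceeds 2 and holds trivially. ∎

**Implications.** Similar groups are the hard case. If $P_a=P_b$, releasing the entire input is fair, yet an exactly fair learner for just two tasks has no signal at any sample size. Approximate prior knowledge does not help. Both proofs use fairness only on an open set of $t$, which may lie arbitrarily close to the true instance.

### 3.3 Useful Features That Are Hard to Learn

Let $X=Y\in\{0,1\}^T$ and $0<\Delta\le1/8$. Let $U$ be uniform, and let $A_q$ give the all-ones vector with probability $q$ and the all-zeros vector otherwise. Set
$$P_a:=\tfrac12U+\tfrac12A_{1/2+\Delta},\qquad P_b:=\tfrac12U+\tfrac12A_{1/2-\Delta}.\tag{4}$$

**Proposition 3.3.** *Instance (4) has $\Delta_i=\Delta$ and $\omega_i^*\ge2/5$ for every task, and $\chi^2\le9\Delta^2$.*

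The proof is in Appendix A.1. A known distribution thus allows constant signal on all $T$ tasks. With $n\le(T-1)/(100\Delta^2)$, Theorem 3.2 leaves an exactly fair learner at most $2^{2-T}$.

## 4 Approximate Fairness

Divisibility needs exact equalities. *Does a small tolerance remove the obstruction?*

**Theorem 4.1 (Signal with a tolerance).** *On instance (4), every $\rho$-fair learner satisfies, for every task and every $0<s\le\Delta$,*
$$|\omega_{a,i}|\le\frac{6\rho}{s}+\frac{8\Delta}{s}\sqrt{\frac{e^{8ns^2}-1}{T}}.$$

*Proof sketch.* Increase the gap of task $i$ by $s$. By (1), the learner must lower its signal on that task, relative to the others, by a fraction of about $s/\Delta$. It must be ready to do so for each of the $T$ tasks. But Bessel's inequality bounds the sum of squared deviations of any rule's signals from their average by a constant. The learner must therefore detect which task moved (Appendix A.2). ∎

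**Implications.** Taking $s$ to be a large multiple of $\rho$ shows that constant signal requires $n\gtrsim\rho^{-2}\log(1+T\rho^2/\Delta^2)$. In particular, tolerances up to order $\Delta/\sqrt T$ still require order $T/\Delta^2$ samples.

## 5 Attaining the Bounds

Call an instance *$(\kappa,\Delta)$-regular* if every $|\Delta_i|\ge\Delta$ and, in each group,
$$\mathbb E_g\bigl|\beta_0+\langle\beta,\mathbb E_g[Y\mid X]\rangle\bigr|\ge\kappa\|\beta\|_2\qquad\text{for all }\beta_0\in\mathbb R,\ \beta\in\mathbb R^T.\tag{5}$$
Condition (5) excludes near-affine relations among the predictable parts of the tasks. Instance (4) is regular with $\kappa=1/14$ for every $T$. The learners below are fair on *all* instances. Regularity is used only to bound their signal.

**Theorem 5.1 (Exact fairness is attained).** *For $\kappa,\eta\in(0,1)$ there is $C=C(\kappa,\eta)$ with the following property. An exactly fair learner attains $|\omega_{g,i}|\ge(1-\eta)\omega_i^*$ on every task of every $(\kappa,\Delta)$-regular instance, provided that either*

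*(i) outcomes are observed and $n\ge CT/\Delta^2$; or*

*(ii) $X$ takes $N$ values and $n\ge C\,(T/\Delta^2+NT^2)$.*

*Proof sketch.* The moments (2) have no unbiased estimator, because they divide by the gaps. Separation, however, survives multiplying all of them by one scalar. We clear the denominators and estimate the resulting polynomials using complex sample weights. A Gaussian factor keeps the estimate feasible on every sample and changes its mean only by a common scalar. A fresh batch turns the estimated moments into a rule (Appendix C). ∎

**Theorem 5.2 (Sample complexity).** *Fix $0<\kappa\le1/14$ and $0<\eta\le1/5$. Let $X=Y\in\{0,1\}^T$, $0<\Delta\le1/8$ and $0\le\rho\le\eta\Delta/12$. The least $n$ for which a $\rho$-fair learner attains $|\omega_{g,i}|\ge\omega_i^*-\eta$ on every task of every $(\kappa,\Delta)$-regular instance is*
$$\Theta\!\left(\frac1{\rho^2}\log\Bigl(1+\frac{T\rho^2}{\Delta^2}\Bigr)\right),$$
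*read as $\Theta(T/\Delta^2)$ at $\rho=0$. The constants depend only on $\kappa$ and $\eta$.*

*Proof sketch.* The lower bound follows from Theorem 4.1. For $\rho\le\Delta/\sqrt T$, use Theorem 5.1. For larger $\rho$, add the new individual to the sample and maximize $\delta$ subject to empirical violation at most $\rho/2$. The sampling error splits into a part that is small in every coordinate, which the tolerance absorbs, and a part that is small in Euclidean norm, which regularity absorbs (Appendix D). ∎

**Implications.** For loose tolerances, the number of tasks enters logarithmically. Near $\rho=\Delta/\sqrt T$ it enters linearly, and tightening the tolerance further, all the way to zero, costs only a constant factor. The mixture of the exactly fair learner lies on Smola and Smola's line $|\delta|=|\Delta_i||\omega_{g,i}|$ for every task. Blending it with a constant rule gives the points of the line closer to the origin.

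## 6 Discussion

**Scope and open problems.** Like conformal coverage, our fairness guarantees are averages over the training sample. An individual fitted rule need not be separated. Our learners use the group, and we make no claim about their running time. For noisy outcomes, we do not know whether the term $NT^2$ is necessary.

**Tasks as a data budget.** A designer who promises exact fairness on a list of tasks needs, in the worst case, order $1/\Delta^2$ samples for each. Listing too many removes the signal from every task on the list.

## Appendix A: Proofs for Sections 3.3 and 4

Write $\sigma_i:=2Y_i-1$. In instance (4), $\mathbb E_a\sigma_i=\Delta=-\mathbb E_b\sigma_i$, and $\mathbb E_g\sigma_i\sigma_j=1/2$ for $i\ne j$.

### A.1 Proof of Proposition 3.3

The gaps equal $\Delta$. The distributions differ only at the two constant vectors, by $\Delta$ at each. Hence $\chi^2\le2\Delta^2/(1/4-\Delta^2)\le9\Delta^2$.

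Let $\bar Y$ be the average of the outcomes, and let $t$ be the midpoint of $\mathbb E_a[\bar Y\mid Y_1=0]$ and $\mathbb E_a[\bar Y\mid Y_1=1]$. Put $c_a(Y):=\bar Y-t$ and $c_b(Y):=-c_a(\mathbf 1-Y)$. By permutation symmetry, $\mu_{1,a,i}=-\mu_{0,a,i}$ for all $i$. Complementing $Y$ exchanges the groups, so $\mu_{y,b,i}=-\mu_{1-y,a,i}=\mu_{y,a,i}$. The rule is separated, and its signal is
$$\frac{\operatorname{Cov}_a(\bar Y,Y_1)}{\operatorname{Var}_a(Y_1)}\ge\frac{1/2-\Delta^2}{1-\Delta^2}\ge\frac25.\qquad∎$$

*Regularity.* Symmetry and Khintchine's inequality give
$$\mathbb E_U|\beta_0+\langle\beta,Y\rangle|\ge\tfrac12\mathbb E_U|\langle\beta,\sigma\rangle|\ge\frac{\|\beta\|_2}{2\sqrt3}.$$
Any distribution that dominates $U/4$ therefore satisfies (5) with $\kappa=1/14$.

### A.2 Proof of Theorem 4.1

*Nearby instances.* Instance $0$ is (4). Instance $i$ keeps $P_a$ and replaces $U$ by $(1-4s\sigma_i)U$ in $P_b$. Its $i$th gap is $\Delta+s$, its other gaps are $\Delta$, and it is regular. Let $\mathbb E^i$ denote expectation over training on instance $i$.

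Include in the probability space the mixture component from which each record came. The likelihood ratio of one record from group $b$ is then $1-4s\sigma_i\mathbf 1[\text{first component}]$. The ratios $L_i$ of the whole sample satisfy
$$\mathbb E^0[(L_i-1)(L_j-1)]=\bigl((1+8s^2)^n-1\bigr)\,\mathbf 1[i=j].$$
Put $\nu^2:=((1+8s^2)^n-1)/T$, which is at most $(e^{8ns^2}-1)/T$.

*A rule has nearly equal signals.* For the fitted rule, let $\bar\omega$ be the average over $j$ of $\omega_{a,j}(\hat c)$, and let $r_j:=\omega_{a,j}(\hat c)-\bar\omega$. These are the same functions of $\hat c$ on all $T+1$ instances. We have
$$\omega_{a,j}(\hat c)=\frac{2\operatorname{Cov}_a(\hat c_a,\sigma_j)}{1-\Delta^2}=\frac{\mathbb E_U[\hat c_a\sigma_j]}{1-\Delta^2}+(\text{a term independent of }j).$$
Bessel's inequality gives $\sum_jr_j^2\le4$. Also $\sum_jr_j=0$ and $|\bar\omega|\le2$. By Cauchy–Schwarz,
$$\Bigl|\frac1T\sum_{i=1}^T\mathbb E^ir_i\Bigr|=\Bigl|\frac1T\,\mathbb E^0\sum_{i=1}^T(L_i-1)r_i\Bigr|\le2\nu,\qquad\Bigl|\frac1T\sum_{i=1}^T\mathbb E^i\bar\omega-\mathbb E^0\bar\omega\Bigr|\le2\nu.\tag{6}$$

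*Fairness requires unequal signals.* On instance $i$, inequality (1) places the product of gap and signal for task $i$ within $2\rho$ of its average over all tasks. With $s':=s(1-1/T)\ge s/2$, this reads
$$|(\Delta+s')\,\mathbb E^ir_i+s'\,\mathbb E^i\bar\omega|\le2\rho.$$
Averaging over $i$ and using (6),
$$|\mathbb E^0\bar\omega|\le\frac{4\rho}s+\Bigl(\frac{4\Delta}s+4\Bigr)\nu\le\frac{4\rho}s+\frac{8\Delta}s\nu.$$
On instance $0$, inequality (1) places each signal of the mixture within $2\rho/\Delta\le2\rho/s$ of $\mathbb E^0\bar\omega$. ∎

## Appendix B: Tools for Section 5

Unmarked norms are Euclidean, and $B_2$ and $B_\infty$ are unit balls. Constants $C$ depend only on $\kappa$ and may change between lines. The parameter $\gamma>0$ is sufficiently small in terms of $\kappa$ and $\eta$.

We use two facts about compact convex sets, both immediate from support functions. If $K\supseteq rB_2$, then $\lambda K+(1-\lambda)rB_2\subseteq K$ for $\lambda\in[0,1]$. If $K+L\subseteq K'+L$, then $K\subseteq K'$.

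### B.1 Stability of the Moments

**Lemma B.1.** *Let $m$ be the means of a separated rule on an instance with all $|\Delta_i|\ge\Delta$. If $\|p'_g-p_g\|\le\gamma\Delta$ for both groups, then the vectors $(\tau_{g,i}(p';m))_i$ and $(\tau_{g,i}(p;m))_i$ are within distance $C\gamma$.*

*Proof.* Let $d_i:=\Delta'_i/\Delta_i-1$ and $V_i:=p_{g,i}(1-p_{g,i})$, with primes referring to $p'$. Then
$$\tau_{g,i}(p';m)-\tau_{g,i}(p;m)=m_g(p'_{g,i}-p_{g,i})+\frac{m_a-m_b}{\Delta_i}\cdot\frac{V'_i-V_i-d_iV_i}{1+d_i}.\tag{7}$$
The ratio $(m_a-m_b)/\Delta_i$ is a signal, so its size is at most 2. Also $|m_g|\le1$, $\|d\|\le2\gamma$ and $\|V'-V\|\le C\gamma$. ∎

**Lemma B.2.** *Let $u_1,\dots,u_n$ be independent copies of a bounded random vector $u$. Put $K:=\{\mathbb E[c(u)u]:|c|\le1\}$ and $\hat K:=\{n^{-1}\sum_jc_ju_j:|c_j|\le1\}$. Let $S:=n^{-1}\sum_j\pm u_j$, with independent uniform signs. In any norm, the expected Hausdorff distance between $K$ and $\hat K$ is at most $4\,\mathbb E\|S\|$. So is the expected error of the sample mean.*

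*Proof.* The distance is the supremum, over the dual unit ball, of the absolute difference between the empirical and true means of $|\langle\beta,u\rangle|$. Symmetrization costs a factor 2. Removing the 1-Lipschitz function $|\cdot|$ by contraction costs another factor 2 (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12). The sample mean needs only symmetrization. ∎

### B.2 Bounded Estimates with a Common Multiplicative Bias

Fix $A\ge1$, a real vector $\theta^0$, a real linear form $\ell$ and a degree $k$. Call a real homogeneous polynomial $f$ of degree $k$ *tame* if
$$|f(\theta^0+x)\,e^{-\ell(x)}|\le e^{A(\|x\|+\|x\|^2)}\qquad\text{for all complex vectors }x.$$

**Lemma B.3.** *Let $\gamma$ be sufficiently small in terms of $A$. Let $\xi_1,\dots,\xi_n$ be i.i.d. real vectors with mean $\theta$ and norm at most $B$, where $n\ge B^2/\gamma^4$. For real homogeneous $f$ of degree $k$, there is a real statistic $\hat f(\xi_1,\dots,\xi_n)$, linear in $f$, such that:*

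*(i) $\mathbb E\hat f=\alpha f(\theta)$, where $\alpha$ does not depend on $f$;*

*(ii) if $f$ is tame, then $|\hat f|\le1$ on every sample;*

*(iii) if $f$ is tame and $\|\theta-\theta^0\|\le\gamma$, then $|\mathbb E\hat f-f(\theta^0)|\le C_A\gamma$.*

*Proof.* Let $\zeta_1,\dots,\zeta_n$ be independent complex numbers of modulus 2 whose arguments have density $(1+\cos\varphi)/2\pi$. Then $\mathbb E\zeta_j=1$, and $\mathbb E\zeta_j^q=0$ for every integer $q\ge2$. Put
$$z:=\frac1n\sum_j\zeta_j\xi_j,\qquad x:=z-\theta^0,\qquad\Lambda:=A+\frac{A^2}{4\gamma},$$
$$\Psi:=f(z)\exp\Bigl(-\ell(x)-\Lambda\sum_lx_l^2\Bigr),\qquad\hat f:=e^{-2\gamma}\operatorname{Re}\mathbb E_\zeta\Psi.$$

(i) Expand a homogeneous polynomial $h(z)$ of degree $q$ multilinearly. Terms with a repeated sample index have mean zero, so
$$\mathbb Eh(z)=\frac{(n)_q}{n^q}\,h(\theta),\qquad(n)_q:=n(n-1)\cdots(n-q+1).$$
The exponential in $\Psi$ is an entire function of $z$. Write it as $\sum_qh_q(z)$, with $h_q$ real and homogeneous of degree $q$. The series converges uniformly on $\|z\|\le2B$. Thus (i) holds with $\alpha=e^{-2\gamma}\sum_q(n)_{q+k}\,n^{-q-k}h_q(\theta)$.

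(ii) We have $A(r+r^2)\le\gamma+\Lambda r^2$ and $\operatorname{Re}\sum_lx_l^2=\|x\|^2-2\|\operatorname{Im}x\|^2$. Hence
$$|\Psi|\le\exp(\gamma+2\Lambda\|\operatorname{Im}x\|^2).$$
Fix the sample. Then $\operatorname{Im}x=n^{-1}\sum_j(\operatorname{Im}\zeta_j)\xi_j$ has independent centered weights in $[-2,2]$. For a standard Gaussian vector $G$, Hoeffding's lemma and then Jensen's inequality over $j$ give
$$\mathbb E_\zeta e^{t\|\operatorname{Im}x\|^2}=\mathbb E_G\mathbb E_\zeta e^{\sqrt{2t}\langle G,\operatorname{Im}x\rangle}\le\mathbb E_G\exp\Bigl(\frac{4t}{n^2}\sum_j\langle G,\xi_j\rangle^2\Bigr)\le\Bigl(1-\frac{8tB^2}n\Bigr)^{-1/2}.$$
For $0\le t\le4\Lambda$ this is at most $e^\gamma$, because $\Lambda B^2/n=O_A(\gamma^3)$. So $\mathbb E_\zeta|\Psi|\le e^{2\gamma}$, which proves (ii). Likewise $\mathbb E|\Psi|^2\le e^{3\gamma}$.

(iii) Since $\mathbb E\|z-\theta\|^2\le4\gamma^4$, we have $\|x\|\le2\gamma$ outside an event of probability at most $4\gamma^2$. The function $f(\theta^0+x)e^{-\ell(x)}$ is bounded by $e^{2A}$ on the unit ball. For $\|x\|\le2\gamma$, Schwarz's lemma places it within $O_A(\gamma)$ of $f(\theta^0)$, and the remaining factor of $\Psi$ is $1+O_A(\gamma)$. The exceptional event contributes $O(\gamma)$ by Cauchy–Schwarz. ∎

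## Appendix C: Proof of Theorem 5.1

The learner uses three independent batches, each with $n$ records per group. Here $n\ge3T/(\gamma^4\Delta^2)$, and in case (ii) also $n\ge5NT^2/\gamma^4$.

Let $v:=(\sqrt T,Y_1,\dots,Y_T)$, so that $\|v\|^2\le2T$. The set of attainable moments is
$$K_g:=\{\mathbb E_g[c(X)v]:|c|\le1\}.$$
Write $\tau_g:=(\sqrt T\,m_g,\tau_{g,1},\dots,\tau_{g,T})$. By Lemma 2.1, $m$ is the pair of means of a separated rule exactly when $\tau_g(p;m)\in K_g$ for both groups.

On a regular instance, the support function of $K_g$ at $(\beta_0,\beta)$ is at least both $\kappa\|\beta\|$ and $|\beta_0|-\|\beta\|$. Hence $K_g\supseteq(\kappa/3)B_2$.

### C.1 First Batch: Choosing the Means

A superscript $0$ denotes empirical quantities of the first batch. The learner returns the zero rule unless every $|\Delta_i^0|\ge\Delta/2$ and both $K_g^0\supseteq(\kappa/6)B_2$. Otherwise it chooses $m$ to maximize $m_a-m_b$ subject to $\tau_g^0:=\tau_g(p^0;m)\in K_g^0$.

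Since $K_g^0$ has interior, the empirical base rates lie in $(0,1)$. Lemma 2.1 for the empirical instance gives $|m_g|\le1$ and $|m_a-m_b|\le2|\Delta_i^0|$.

On a regular instance, call the batch *good* if, for both groups, $\|p_g^0-p_g\|\le\gamma\Delta/2$ and $K_g^0$ is within Hausdorff distance $\gamma$ of $K_g$. In case (i), Lemma B.2 and Markov's inequality show that this has probability at least $1-C\gamma$.

In case (ii), let $M_g$ be the $(T+1)\times N$ matrix with $M_gc=\mathbb E_g[c(X)v]$. We additionally require $\sqrt{TN}\,\|M_g^0-M_g\|_F\le\gamma/2$, which implies the Hausdorff condition. Since $\mathbb E\|M_g^0-M_g\|_F^2\le2T/n$, the probability is again at least $1-C\gamma$.

A good batch passes the learner's checks. If $m^*$ attains $\delta^*$, Lemma B.1 gives $\tau_g(p^0;m^*)\in(1+C\gamma)K_g^0$. As $\tau_g$ is linear in $m$,
$$m_a-m_b\ge(1-C\gamma)\,\delta^*\quad\text{on a good batch}.\tag{8}$$
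From now on, condition on any first batch that passes the checks, good or not.

### C.2 Second Batch: Estimating the Moments

Pair the records of the two groups, and put $\xi_j:=(\sqrt T,Y_j^a,Y_j^b)/\Delta$. Then $\|\xi_j\|^2\le3T/\Delta^2$. Write $z=(\sqrt T\,s,q_a,q_b)/\Delta$, and let $\theta^0$ be the point with $s=1$ and $q=p^0$. Define
$$d_i:=\frac{q_{a,i}-q_{b,i}}{\Delta_i^0}-1,\qquad\ell:=\sum_id_i,\qquad f_0:=s\prod_i(1+d_i),$$
$$F_g:=\prod_i(1+d_i)\cdot\left(\sqrt T\,m_gs,\ \Bigl(m_gq_{g,i}+(m_a-m_b)\frac{q_{g,i}(s-q_{g,i})}{q_{a,i}-q_{b,i}}\Bigr)_{i\le T}\right).$$
The form $\ell$ is linear in $x=z-\theta^0$. The denominators cancel, so $f_0$ and the coordinates of $F_g$ are homogeneous polynomials in $z$ of degree $T+1$.

*The polynomials are tame.* Let $r:=\|x\|$, so that $\|d\|^2\le8r^2$. Every complex number $w$ satisfies $|(1+w)e^{-w}|\le e^{|w|^2/2}$. Therefore $\Pi:=e^{-\ell}\prod_i(1+d_i)$ has $|\Pi|\le e^{4r^2}$. With one factor $1+d_i$ omitted, the bound is $e^{3r+4r^2}$.

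Identity (7) holds with $p^0$ in place of $p$, $q$ in place of $p'$, and $V_i'=q_{g,i}(s-q_{g,i})$. Since $\sqrt T\,|s-1|\le r$ and $\|q_g-p_g^0\|\le r$, we have $\|V'-V\|\le Cr(1+r)$. It follows that
$$\|e^{-\ell}F_g-\Pi\,\tau_g^0\|\le Cr(1+r)\,e^{3r+4r^2}.$$
Let $\beta$ be a real vector with $|\langle\beta,\cdot\rangle|\le1$ on $K_g^0$. Then $|\langle\beta,\tau_g^0\rangle|\le1$ and $\|\beta\|\le6/\kappa$. So $\langle\beta,F_g\rangle$ is tame for some $A=A(\kappa)$. The polynomial $f_0$ is tame as well.

*The estimate.* Apply Lemma B.3 coordinatewise, and let $t_g:=\hat F_g$. By linearity and part (ii), $|\langle\beta,t_g\rangle|\le1$ for every such $\beta$. As $K_g^0$ is closed, convex and symmetric,
$$t_g\in K_g^0\ \text{ on every sample},\qquad\mathbb Et_g=\alpha F_g(\theta).\tag{9}$$
If the first batch is good, part (iii) gives $\alpha f_0(\theta)\ge1-C\gamma$.

### C.3 Third Batch: Realizing the Moments

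Given any targets $t_g\in K_g^0$, we construct a random rule with
$$\mathbb E\,\mathbb E_g[\hat c_g\,v]=w\,t_g.\tag{10}$$
The scalar $w$ depends on neither $g$ nor the targets, and $w\ge1-C\gamma$ if the first batch is good.

*Case (i).* To evaluate the rule on a new individual, let that individual replace the first record of their group in the third batch. Form the empirical sets $\hat K_a$ and $\hat K_b$, and let $\lambda:=1-12\gamma/\kappa$. *Accept* if $\lambda K_g^0\subseteq\hat K_g$ for both groups, and output zero otherwise. On acceptance, find the minimum-norm solution in $[-1,1]^n$ of
$$\frac1n\sum_jc_jv_j=\lambda t_g$$
for the individual's group, and output $c_1$.

The solution is unique, so permuting the records permutes it. By exchangeability, (10) holds with $w=\lambda\Pr[\text{accept}]$.

By Lemma B.2, both $\hat K_g$ are within $\gamma$ of $K_g$ with probability at least $1-C\gamma$. For a good first batch, we then have
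$$\lambda K_g^0+2\gamma B_2\subseteq K_g^0\subseteq\hat K_g+2\gamma B_2,$$
so the learner accepts.

*Case (ii).* Choose $c_g^0\in[-1,1]^N$ with $M_g^0c_g^0=t_g$. Since $K_g^0\supseteq(\kappa/6)B_2$, there is a matrix $R_g$ with entries at most $6/\kappa$ in size and $M_g^0R_g=I$. Choose it independently of the targets.

We apply Lemma B.3 in the variables $z=(Ts,\sqrt{TN}M_a,\sqrt{TN}M_b)$, centered at $s=1$ and $M_g=M_g^0$. One pair of records gives an unbiased estimate of the true $z$, with squared norm at most $5NT^2$. Define
$$f_1:=\det(M_aR_a)\det(M_bR_b),\qquad H_g:=f_1\cdot\bigl[c_g^0+R_g(M_gR_g)^{-1}(s\,t_g-M_gc_g^0)\bigr].$$
These are homogeneous polynomials of degree $2T+2$, and $M_gH_g=f_1s\,t_g$.

Let $J_g:=(M_g-M_g^0)R_g$ and $\ell:=\operatorname{tr}J_a+\operatorname{tr}J_b$. At distance $r$ from the center,
$$\|J_g\|_F\le Cr,\qquad\|s\,t_g-M_gc_g^0\|\le3r/\sqrt T,$$
and each row of $R_g$ has norm at most $C\sqrt T$. Applying $\sigma\le e^{(\sigma^2-1)/2}$ to the singular values of $I+J$ gives Carleman's bounds
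$$|e^{-\operatorname{tr}J}\det(I+J)|\le e^{\|J\|_F^2/2},\qquad\|e^{-\operatorname{tr}J}\operatorname{adj}(I+J)\|_{\mathrm{op}}\le e^{(1+\|J\|_F^2)/2}.$$
So $e^{-\ell}f_1$ and every coordinate of $e^{-\ell}H_g$ have size at most $(1+Cr)e^{Cr^2}$. Thus $f_1$ and the coordinates of $H_g$ are tame, for an $A$ that does not depend on the targets.

By Lemma B.3, $\hat c_g:=\hat H_g$ takes values in $[-1,1]$ and satisfies (10) with $w=\mathbb E\hat f_1$. Since $f_1=1$ at the center, part (iii) gives $w\ge1-C\gamma$ on a good first batch.

### C.4 Fairness and Signal

By (9) and (10), the mixture given the first batch has moments $w\alpha F_g(\theta)$, with $\alpha$ and $\theta$ from Appendix C.2. If all true gaps are nonzero, then $F_g(\theta)=f_0(\theta)\tau_g(p;m)$, so this mixture is separated by Lemma 2.1. The separation equations are continuous in the base rates and moments. The moments $F_g(\theta)$ therefore satisfy them also when some gaps vanish. Averaging over the first batch preserves separation, so the learner is exactly fair.

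Now let the instance be regular. On a good first batch, (8) gives the conditional mixture
$$\delta=w\,\alpha f_0(\theta)\,(m_a-m_b)\ge(1-C\gamma)\delta^*.$$
On any other first batch the conditional mixture is still separated, so $\delta\ge-\delta^*$. Hence $\delta(\bar c)\ge(1-C\gamma)\delta^*$. Divide by $|\Delta_i|$ and choose $C\gamma\le\eta$. ∎

*Nonzero signal from $2T+2$ samples.* Let outcomes be observed, and define $F_g$ with $m=(1,-1)$ and every $\Delta_i^0=1$. Its symmetric multilinear form, evaluated on $T+1$ pairs of records, is an unbiased estimate $t_g$. Run case (i) of Appendix C.3 on $T+1$ further records per group, accepting when the vectors $v_j$ are linearly independent in both groups. There are finitely many possible outcome samples, so a fixed small $\lambda>0$ makes every accepted system solvable in $[-1,1]^{T+1}$. This learner is exactly fair. Its signal is nonzero whenever all gaps are nonzero and $1,Y_1,\dots,Y_T$ are linearly independent in each group.

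## Appendix D: Proof of Theorem 5.2

### D.1 Lower Bound

On instance (4), the learner must have signal at least $1/5$. For $\rho>0$, take $s=60\rho\le\Delta$ in Theorem 4.1. This gives
$$e^{8ns^2}\ge1+\frac9{16}\cdot\frac{T\rho^2}{\Delta^2}.$$
The claim follows from $\log(1+9x/16)\ge(9/16)\log(1+x)$. For $\rho=0$, letting $s\to0$ gives $1/5\le8\Delta\sqrt{8n/T}$.

### D.2 Upper Bound

Put $x:=T\rho^2/\Delta^2$. If $x\le1$, use Theorem 5.1(i) with $\eta/2$. Suppose $x>1$, and take $n\ge2\gamma^{-4}\rho^{-2}\log(1+x)$.

*The learner.* Let the new individual replace the first record of their group, and let $\hat P$ be the resulting pair of empirical distributions. If an empirical base rate lies outside $[\kappa/2,1-\kappa/2]$, use the zero rule. Otherwise use a rule that maximizes $\delta$ under $\hat P$, subject to violation at most $\rho/2$ under $\hat P$. Break ties as a function of $\hat P$ alone. Output this rule's value at the new individual.

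*Fairness.* Fix a group, a task and an outcome class. Let $\pi$ and $\hat\pi$ be the true and empirical probabilities of the class. Let $\hat\mu$ be the chosen rule's empirical mean on the class, taken to be zero for the zero rule. By exchangeability, the mixture has class mean $\mathbb E[\hat\pi\hat\mu]/\pi$. This differs from $\mathbb E\hat\mu$ by at most
$$\mathbb E\bigl[\,|\hat\pi/\pi-1|\,\mathbf 1[\hat\pi\ge\kappa/2]\,\bigr].$$
If $\pi\ge\kappa/4$, this is at most $2/\sqrt{\kappa n}$. Otherwise $|\hat\pi-\pi|\ge\kappa/4$ on the event, and it is at most $4\operatorname{Var}(\hat\pi)/(\kappa\pi)\le4/(\kappa n)$. So on every instance, $\rho(\bar c)\le\rho/2+C/\sqrt n\le\rho$.

*Splitting the sampling error.* Fix a regular instance. By (5), its base rates lie in $[\kappa,1-\kappa]$. Apply Lemma B.2 to $u:=(1,Y-p_g)$, and call the resulting sets $K_g'$ and $\hat K_g'$. The support function of $K_g'$ is at least $\max(|\beta_0|,\kappa\|\beta\|)$, so $K_g'\supseteq(\kappa/2)B_2$.

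Use the norm with unit ball $L:=\Delta B_2+\rho B_\infty$. Integrating Hoeffding's inequality gives, for each coordinate of $S$,
$$\mathbb E(|S_l|-t)_+^2\le\frac4ne^{-nt^2/2}.$$
Clipping the coordinates at $t=\gamma^2\rho$ yields
$$\mathbb E\|S\|_L\le\gamma^2+\Bigl(\frac{8T}{n\Delta^2(1+x)}\Bigr)^{1/2}\le4\gamma^2.$$
With probability at least $1-C\gamma$, both groups therefore satisfy $K_g'\subseteq\hat K_g'+\gamma L$, and there are vectors $p_g'$ with
$$\|p_g'-p_g\|\le\gamma\Delta,\qquad\|\hat p_g-p_g'\|_\infty\le\gamma\rho.$$
In particular, all entries of $\hat p$ and $p'$ lie in $[\kappa/2,1-\kappa/2]$.

*A feasible rule.* Let $m^*$ attain $\delta^*$, and put
$$t_g:=\bigl(m_g^*,\ (\tau_{g,i}(p';m^*)-m_g^*p_{g,i})_{i\le T}\bigr).$$
By Lemma B.1, $t_g$ is within $C\gamma$ of $K_g'$. For some $\lambda\in[1-C\gamma,1]$, it follows that
$$\lambda t_g+\gamma\Delta B_2\subseteq K_g'\subseteq\hat K_g'+\gamma\Delta B_2+\gamma\rho B_\infty.$$
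Cancelling the Euclidean ball gives $\lambda t_g\in\hat K_g'+\gamma\rho B_\infty$. So some rule has empirical moments
$$|\hat{\mathbb E}_gc_g-\lambda m_g^*|\le\gamma\rho,\qquad|\hat{\mathbb E}_g[c_gY_i]-\lambda\tau_{g,i}(p';m^*)|\le2\gamma\rho.$$
By the calculation in Lemma 2.1, the ratios $\tau_{g,i}(p';m^*)/p'_{g,i}$ and $(m_g^*-\tau_{g,i}(p';m^*))/(1-p'_{g,i})$ do not depend on $g$. The rule's empirical violation is therefore at most $C\gamma\rho\le\rho/2$. Its empirical $\delta$ is at least $\lambda\delta^*-2\gamma\rho$.

*Signal.* The chosen rule's empirical $\delta$ is always nonnegative, and by exchangeability its expectation is $\delta(\bar c)$. Hence $\delta(\bar c)\ge(1-C\gamma)\delta^*-2\gamma\rho$. By (1),
$$|\omega_{g,i}|\ge\frac{\delta(\bar c)-\rho}{|\Delta_i|}\ge\omega_i^*-C\gamma-\frac{2\rho}\Delta\ge\omega_i^*-\eta.\qquad∎$$
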